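# How Many Rounds Does Distributed Diffusion Training Need? Geometric Convergence from Self-Generated Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study diffusion models trained by resource-limited workers with heterogeneous data. The generation error bound of Qiao et al. (2025) for this problem contains the initial loss and does not decrease with training. Even for score models that are affine in their parameters, general optimization theory requires polynomially many rounds in the inverse accuracy $1/\varepsilon$. We show that logarithmically many suffice. The server preconditions training with samples from the current model, and the error of this preconditioner falls in proportion to the training error. For feature bound $G$ and parameter radius $B$, the optimization error reaches $\varepsilon$ after $\widetilde O((1+GB^2)^{1/3})\log(1/\varepsilon)$ gradient queries. The guarantee holds up to a constant multiple of the approximation, discretization and statistical errors. It needs neither strong convexity nor a heterogeneity bound, and scheduled pruning adds no error. We also prove that the cube root is optimal, up to logarithms, for algorithms that tolerate small gradient errors.

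## 1. Introduction

Diffusion models generate data by reversing a noising process with a learned score (Ho et al., 2020; Song et al., 2021). Sampling theory converts score error into generation error. When the data are spread over $N$ workers who can each train only part of the model, one must also determine how much communication makes the score accurate.

Qiao et al. (2025, Theorem 4.11) gave the first generation error bound in this setting. After tuning (their Remark 4.12), it reads

$$\mathrm{KL}(q_{n,\delta}\|p)\lesssim |F_n(\theta_0)-F(\theta_0)|+\sigma_2\|\theta_R-\theta_0\|+F(\theta_0)+C_1. \tag{1}$$

Here $F_n$ and $F$ are the local and global denoising losses, $\sigma_2$ bounds gradient heterogeneity, and $C_1$ is a score matching constant. The right side is no better after $R$ rounds than at initialization. This raises three questions. **(1) How quickly can training reduce the generation error?** **(2) Which costs of heterogeneity and pruning are unavoidable?** **(3) Is a diffusion model easier to train collaboratively than a generic least squares model?**

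Our answers rest on one observation. The curvature of the loss is determined by the law of the noised data, and this is the law that the model learns to sample. A better model therefore gives the server a better preconditioner, which in turn makes the next improvement no more expensive than the last.

The contributions are as follows.

- We prove a generation error bound whose optimization term decays geometrically in $R$, with no lower bound on the Hessian (Theorem 4.10). The initial loss in (1) is replaced by the best score error in the model class.
- Heterogeneity enters the bound as a mutual information, which is at most $\log N$ and which no shared generator can avoid. Scheduled masks increase the number of rounds and leave the error unchanged.
- We give instances on which a broad class of methods, including that of Qiao et al., has excess error $\Omega(R^{-3})$ where ours has $e^{-\Omega(R)}$. We also give a nearly matching lower bound for arbitrary algorithms with inexact gradient queries (Theorem 4.14).

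These gains use a new training procedure. The main theorem concerns affine models with bounded features, such as random feature models and linearized networks. Corollary 4.13 covers nonlinear networks and arbitrary masks, with additional error terms.

## 2. Related Work

Chen et al. (2023) and Benton et al. (2024) bound the sampling error in terms of the $L^2$ score error, and Chen et al. (2026) give a high-accuracy sampler. We keep the sampler used by Qiao et al. and improve the training part of their theorem.

Strasman et al. (2026) analyze stochastic gradient training of score models, obtaining polynomial stationarity rates and kernel-regime bounds with a spectral remainder. Wu and Huang (2026) prove statistical guarantees for personalized federated diffusion, with the optimization gap left as a term. The closest algorithm to ours is FedDDPM (Peng et al., 2025), whose server trains on synthetic data. Its analysis assumes that these data have the true global distribution, and it gives an $O(R^{-1/2})$ stationarity rate. We make no assumption on the quality of the synthetic data.

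For convex quadratics with Hessian trace $O(G)$, conjugate gradient methods need about $(GB^2/\varepsilon)^{1/3}$ queries (see Axelsson and Lindskog, 1986; Liu et al., 2023). Statistical preconditioning (Shamir et al., 2014; Hendrikx et al., 2020) converges geometrically, given strong convexity and real data at the server. Standard analyses of pruned training leave a residual error (Zhou et al., 2023; Shulgin and Richtárik, 2023).

Several ingredients have earlier origins. Computing curvature under the model is the idea of the natural gradient (Amari, 1998). Damping in proportion to the current error appears in Yamashita and Fukushima (2001), and rolling masks appear in Alam et al. (2022). Our subspace solver is a form of flexible conjugate gradients (Notay, 2000), analyzed with an orthogonality argument in the style of Nemirovski and Yudin (1983). The lower bounds adapt Nesterov's chain quadratic and its distributed version (Arjevani and Shamir, 2015). To our knowledge, the new step is the feedback between sampling accuracy and preconditioning, together with the global geometric rate it yields.

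## 3. Training Description

Worker $n$ has a data distribution $q_{n,0}$ on $\mathbb R^d$. Let $q_{n,t}$ be the law of $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$, where $X_0\sim q_{n,0}$ and $Z$ is standard Gaussian. Put $\bar q_t=\frac1N\sum_nq_{n,t}$.

Fix $T\ge1$, $\delta,\kappa\in(0,1)$, and a grid $0=t_0<\dots<t_K=T-\delta$ with steps $\gamma_k=t_{k+1}-t_k\le\kappa\min\{1,T-t_{k+1}\}$. The sampler starts from $Y_0\sim\mathcal N(0,I)$ and uses independent standard Gaussians $Z_k$:

$$Y_{k+1}=e^{\gamma_k}Y_k+2(e^{\gamma_k}-1)s_\theta(Y_k,T-t_k)+\sqrt{e^{2\gamma_k}-1}\,Z_k. \tag{2}$$

Write $p_k^\theta$ for the law of $Y_k$, and $p^\theta=p_K^\theta$. The score model is

$$s_\theta(x,T-t_k)=s_k^0(x)+\Phi_k(x)\theta,\qquad\theta\in\mathbb R^D,$$

initialized at $\theta_0=0$. The local loss and the global score error are

$$F_n(\theta)=\sum_{k<K}\gamma_k\,\mathbb E\|s_\theta(X_{T-t_k},T-t_k)-\nabla\log q(X_{T-t_k}\mid X_0)\|^2,$$

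$$\mathcal E(\theta)=\sum_{k<K}\gamma_k\,\mathbb E_{\bar q_{T-t_k}}\|s_\theta(\cdot,T-t_k)-\nabla\log\bar q_{T-t_k}\|^2 .$$

Since $F=\frac1N\sum_nF_n$ is the denoising loss of $\bar q_0$, the difference $F-\mathcal E$ is constant (Vincent, 2011).

Each worker draws $S$ independent samples once and averages a stochastic loss $f_n(\theta,\xi)$ over them. Call this average $\tilde F_n$, and put $\tilde F=\frac1N\sum_n\tilde F_n$. Given a radius $B>0$, set

$$\rho=(1+GB^2)^{1/3},\qquad J_1=\lceil(9+588C_0)\rho\rceil,\qquad J_2=\lceil162\log J_1\rceil,$$

where $G$ comes from Assumption 4.1 and $C_0$ is the absolute constant of Lemma 4.4. Training has four components.

- **Masked Gradient Queries.** Split the coordinates into $U$ nearly equal blocks with indicator vectors $m_1,\dots,m_U$. A query at $\theta$ uses one round for each pair $(i,l)$, in which worker $n$ returns $m_i\odot\nabla\tilde F_n(U\theta\odot m_l)$. At most $2\lceil D/U\rceil$ coordinates are active in a round. The gradients are affine, so
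$$g(\theta):=\frac1{NU}\sum_{n,i,l}m_i\odot\nabla\tilde F_n(U\theta\odot m_l)=\nabla\tilde F(\theta).$$
For later use, we allow each answer $g(\theta)$ to carry an arbitrary, possibly adaptive error of mean square at most $\zeta^2$. The scheme just described has $\zeta=0$.

- **Subspace Record.** The server stores $b=-g(0)/2$ and a growing subspace $V$, initially $\{0\}$. To *add* a vector outside $V$, it forms the next orthonormal basis vector $v_i$, makes one query, and records
$$y_i=\frac{g(Bv_i)-g(0)}{2B},\qquad A'v_i:=y_i+\sum_{l<i}\big(v_i^\top A'v_l-v_l^\top y_i\big)v_l .$$
This defines $A'$ on $V$, with $v_l^\top A'v_i=v_i^\top A'v_l$. Let $\Pi_c(r)$ minimize $z^\top(A'+cI)z-2r^\top z$ over the current $V$. If this quadratic form is not positive definite on $V$, set $\Pi_c(r)=0$.

- **Self-Generated Preconditioner.** At stage $j=1,\dots,J$, put $\lambda=\lambda_j=2^{1-j}G$ and $\tau=\rho^2\lambda$. The server draws $NS$ trajectories of (2) with parameter $\theta_{j-1}$. It averages $\sum_k\gamma_k\Phi_k(Y_k)^\top\Phi_k(Y_k)$ over them to get $\hat A_j$, and sets $P=\hat A_j+\tau I$.

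- **Model Update.** The stage has $J_1$ *outer steps*. Each fixes $r=b-(A'+\lambda I)\Pi_\lambda(b)$ and then performs $J_2$ *inner steps*:
$$\bar r=r-(A'+\tau I)\Pi_\tau(r),\qquad\text{add }P^{-1}\bar r\text{ to }V .$$
The stage ends with $\theta_j=\Pi_\lambda(b)$.

The output $\hat\theta$ minimizes $\hat F(\theta)=\theta^\top A'\theta-2b^\top\theta$ over $\{\theta\in V:\|\theta\|\le3B\}$. There are at most $Q=1+JJ_1J_2$ queries, hence at most $U^2Q$ rounds. The server sees only aggregated gradients, and its synthetic samples serve only to choose query directions.

## 4. Main Results

Let $u$ minimize $\mathcal E$ over $\|\theta\|\le B$, and put $\mathcal E_B=\mathcal E(u)$. The symbols $\lesssim$, $c$ and $C$ refer to absolute constants, and $\|z\|_H^2=z^\top Hz$.

**Assumption 4.1 (Bounded Features).** We have $\mathcal E(0)<\infty$ and $\sum_k\gamma_k\sup_x\|\Phi_k(x)\|_F^2\le G$ for some $G>0$.

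The base score $s^0$ may be unbounded, and the Hessian may be singular.

**Assumption 4.2 (Bounded Variance).** Each $f_n(\cdot,\xi)$ is quadratic, with $\mathbb E\nabla f_n=\nabla F_n$ and $0\preceq\nabla^2f_n\preceq2GI$. Moreover, $\mathbb E\|\nabla f_n(u,\xi)-\nabla F_n(u)\|^2\le\sigma_1^2$.

For the usual one-sample denoising loss, the first sentence follows from Assumption 4.1.

**Assumption 4.3 (Data Distribution).** The second moment $\bar M_2$ of $\bar q_0$ is finite.

The proof has three steps.

**Step 1.** Lemmas 4.4 and 4.5 reduce the workers' generation errors to $\mathcal E$.

**Step 2.** Lemma 4.6 bounds the error of the self-generated curvature by $\mathcal E$. Lemma 4.7 accounts for finite samples and inexact queries.

**Step 3.** Lemmas 4.8 and 4.9 show that each stage halves the error bound at the same cost.

**Lemma 4.4 (Sampling Error).** (Benton et al., 2024, Theorem 2 and its proof; see also Qiao et al., 2025, Lemmas 4.5, 4.9 and 4.10.) *Let*
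$$\varepsilon_{\rm disc}=\kappa^2dK+\kappa\bar M_2+\kappa dT+(d+\bar M_2)e^{-2T}.$$
*Let $(X_t)$ be the Ornstein–Uhlenbeck process started from $\bar q_0$. There is an absolute constant $C_0\ge1$ such that, for every score estimate with error $\mathcal E$,*
$$\mathrm{KL}\big(\mathrm{Law}(X_{T-t_k})_{k\le K}\,\big\|\,\mathrm{Law}(Y_k)_{k\le K}\big)\le C_0(\mathcal E+\varepsilon_{\rm disc}).$$

By data processing, the bound holds for every marginal. We also use the inequality $d_{\rm H}^2(q,p):=\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(q\|p)$.

Let $I_\delta=\frac1N\sum_n\mathrm{KL}(q_{n,\delta}\|\bar q_\delta)$. This is the mutual information between a random worker and its noised sample. Each divergence in the sum is at most $\log N$.

**Lemma 4.5 (Cost of Heterogeneity).** *For a density $p$ with $e=\mathrm{KL}(\bar q_\delta\|p)$,*
$$\frac1N\sum_n\mathrm{KL}(q_{n,\delta}\|p)=I_\delta+e,\qquad \mathrm{KL}(q_{n,\delta}\|p)\le\mathrm{KL}(q_{n,\delta}\|\bar q_\delta)+Ne+2\sqrt{Ne}.$$

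*Proof.* The first statement is the classical compensation identity, obtained by splitting the logarithm at $\bar q_\delta$. For the second, put $a=q_{n,\delta}/\bar q_\delta\le N$ and $x=p/\bar q_\delta$, and take expectations under $\bar q_\delta$. The difference of the two divergences is
$$\mathbb E[a(x-1-\log x)]+\mathbb E[a(1-x)]\le Ne+2\,\mathbb E[a(1-\sqrt x)].$$
Apply Cauchy–Schwarz with $\mathbb Ea^2\le N$. □

Define the true and the self-generated curvature by
$$A=\sum_k\gamma_k\mathbb E_{\bar q_{T-t_k}}\Phi_k^\top\Phi_k=\tfrac12\nabla^2\mathcal E,\qquad A_\theta=\sum_k\gamma_k\mathbb E_{p_k^\theta}\Phi_k^\top\Phi_k .$$

**Lemma 4.6 (Self-Generated Curvature).** *For every $\theta$ there is a matrix $W_\theta\succeq0$ with*
$$A\preceq2A_\theta+W_\theta,\qquad A_\theta\preceq2A+W_\theta,\qquad\operatorname{tr}W_\theta\le2C_0G\,\big(\mathcal E(\theta)+\varepsilon_{\rm disc}\big).$$

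*Proof.* Take
$$W_\theta=2\sum_k\gamma_k\int\Big(\sqrt{\bar q_{T-t_k}}-\sqrt{p_k^\theta}\Big)^2\Phi_k^\top\Phi_k\,dx .$$
The matrix inequalities follow from $q\le2p+2(\sqrt q-\sqrt p)^2$ and its symmetric version. The trace bound follows from Assumption 4.1 and Lemma 4.4. □

The trace is linear in $\mathcal E(\theta)$. It therefore shrinks as fast as the regularization $\lambda_j$, which keeps the cost of a stage fixed. A comparison through total variation would give only $\sqrt{\mathcal E(\theta)}$.

**Lemma 4.7 (Stochastic and Query Errors).** *The final record $A'$ extends to a symmetric matrix on $\mathbb R^D$, and there is a random $\nu\ge0$, such that*
$$\tfrac12A-\nu I\preceq A'\preceq2A+\nu I,\qquad\|\nabla\hat F(u)-\nabla\mathcal E(u)\|\le\nu B, \tag{3}$$
$$\tfrac12A_{\theta_{j-1}}-\nu I\preceq\hat A_j\preceq2A_{\theta_{j-1}}+\nu I\qquad(1\le j\le J), \tag{4}$$
$$B^2\,\mathbb E\nu\lesssim\varepsilon_{\rm stat}:=\frac{\sigma_1B}{\sqrt{NS}}+\frac{GB^2\log(2D(J+1))}{NS}+\sqrt Q\,\zeta B .$$

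The proof is in Appendix A. From now on, $A'$ and $\hat F$ refer to this extension. The run is an exact computation with $A'$, so the next two lemmas are deterministic. Put
$$\varphi_j(\theta)=\hat F(\theta)-\hat F(u)+\lambda_j\|\theta\|^2,\qquad 0\le j\le J.$$

**Lemma 4.8 (Progress in One Stage).** *If $\nu\le\lambda_j/8$ and $\operatorname{tr}W_{\theta_{j-1}}\le98C_0\rho^3\lambda_j$, then*
$$\varphi_j(\theta_j)-\min\varphi_j\le\tfrac13\big(\varphi_j(\theta_{j-1})-\min\varphi_j\big).$$

*Proof.* Write $W=W_{\theta_{j-1}}$, $H=A'+\tau I$ and $H_\lambda=A'+\lambda I$. By (3), we have $H\succeq\tau I/2$ and $H\succeq H_\lambda\succeq\lambda I/2$. Combining (3), (4) and Lemma 4.6 gives $A'\preceq8\hat A_j+9\nu I+2W$, and the same inequality with $A'$ and $\hat A_j$ exchanged. Hence
$$H\preceq8P+2W,\qquad P\preceq8H+2W. \tag{5}$$

*Most inner steps contract.* Let $M=P^{-1/2}HP^{-1/2}$. Its inverse has the same eigenvalues as $H^{-1/2}PH^{-1/2}$. So (5) and monotonicity of eigenvalues give
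$$\operatorname{tr}(M-8I)_+\le\frac{2\operatorname{tr}W}\tau,\qquad\operatorname{tr}(M^{-1}-8I)_+\le\frac{4\operatorname{tr}W}\tau .$$

Each inner residual $\bar r$ is orthogonal to the current $V$, and $P^{-1}\bar r$ is then added to $V$. Therefore the vectors $\psi=P^{-1/2}\bar r/\|P^{-1/2}\bar r\|$, over all nonzero inner residuals of the stage, are orthonormal.

Call an inner step *bad* if $\psi^\top M\psi>9$ or $\psi^\top M^{-1}\psi>9$. By orthonormality and the trace bounds, at most $6\operatorname{tr}W/\tau\le588C_0\rho$ steps are bad. Let $\mathcal G$ be the set of outer steps containing no bad inner step. Then $|\mathcal G|\ge9\rho$.

At an inner step, the squared error is $\|\Pi_\tau(r)-H^{-1}r\|_H^2=\|\bar r\|_{H^{-1}}^2$. If it is nonzero, a line search along $P^{-1}\bar r$ removes the fraction $[(\psi^\top M\psi)(\psi^\top M^{-1}\psi)]^{-1}$ of it. This fraction is at least $1/81$ unless the step is bad. Let $r_i$ be the residual of outer step $i$. After a step $i\in\mathcal G$, the space $V$ thus contains a vector $z_i$ with
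$$\|z_i-H^{-1}r_i\|_H\le e^{-J_2/162}\|r_i\|_{H^{-1}}\le J_1^{-1}\|r_i\|_{H^{-1}}. \tag{6}$$

*The outer residuals are nearly orthogonal.* For $i<l$ in $\mathcal G$ we have $r_l\perp z_i$. So (6) gives $|r_l^\top H^{-1}r_i|\le J_1^{-1}\|r_l\|_{H^{-1}}\|r_i\|_{H^{-1}}$, and
$$\Big\|\sum_{i\in\mathcal G}r_i\Big\|_{H^{-1}}^2\le2\sum_{i\in\mathcal G}\|r_i\|_{H^{-1}}^2. \tag{7}$$

*The gap contracts.* Let $x_i=\Pi_\lambda(b)$ at the start of outer step $i$, and let $x_{J_1+1}=\theta_j$. Put $x^*=H_\lambda^{-1}b$ and
$$\Delta_i=\varphi_j(x_i)-\min\varphi_j=\|x^*-x_i\|_{H_\lambda}^2.$$
These gaps are nonincreasing. For $i\in\mathcal G$, comparison with $x_i+z_i$ and (6) give
$$\Delta_i-\Delta_{i+1}\ge2r_i^\top z_i-\|z_i\|_H^2\ge\tfrac12\|r_i\|_{H^{-1}}^2 .$$
Thus (7) is at most $4\Delta_1$.

Since $r_i\perp x_i-x_1$, we have $\Delta_i=r_i^\top(x^*-x_1)$. Also $H\preceq2\rho^2H_\lambda$. Therefore
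$$9\rho\,\Delta_{J_1+1}\le\Big\langle\sum_{i\in\mathcal G}r_i,\;x^*-x_1\Big\rangle\le\sqrt{4\Delta_1}\sqrt{2\rho^2\Delta_1}\le3\rho\,\Delta_1 .$$
Finally, $\theta_{j-1}\in V$ implies $\varphi_j(x_1)\le\varphi_j(\theta_{j-1})$. □

**Lemma 4.9 (Distributed Learning Dynamics).** *For every realization,*
$$\mathcal E(\hat\theta)\lesssim\mathcal E_B+\varepsilon_{\rm disc}+\nu B^2+GB^22^{-J}.$$

*Proof.* Put $z=\theta-u$. Since $\mathcal E$ is the squared norm of an affine map,
$$|\langle\nabla\mathcal E(u),z\rangle|\le2\sqrt{\mathcal E_B}\,\|z\|_A,\qquad\mathcal E(\theta)\le2\mathcal E_B+2\|z\|_A^2. \tag{8}$$
Expand $\hat F$ at $u$, and use (3) and $2\sqrt{\mathcal E_B}\|z\|_A\le4\mathcal E_B+\frac14\|z\|_A^2$. This gives
$$\begin{aligned}\hat F(\theta)-\hat F(u)&\ge\tfrac14\|z\|_A^2-4\mathcal E_B-\nu(B\|z\|+\|z\|^2)\\&\ge\tfrac18\mathcal E(\theta)-5\mathcal E_B-4\nu(\|\theta\|^2+B^2).\end{aligned} \tag{9}$$

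Let $\varepsilon_0=\max\{8\nu B^2,10(\mathcal E_B+\varepsilon_{\rm disc})\}$. Call $j\in\{0,\dots,J\}$ *admissible* if $\lambda_jB^2\ge\varepsilon_0$. If $0$ is not admissible, then (8) and $A\preceq GI$ give $\mathcal E(\hat\theta)\le2\mathcal E_B+32GB^2\lesssim\varepsilon_0$, and we are done.

For admissible $j$, inequality (9) yields
$$\varphi_j(\theta)\ge\tfrac18\mathcal E(\theta)+\tfrac12\lambda_j\|\theta\|^2-\lambda_jB^2. \tag{10}$$
We prove by induction that $\varphi_j(\theta_j)\le2\lambda_jB^2$ for every admissible $j$. By (10), this implies
$$\mathcal E(\theta_j)\le24\lambda_jB^2,\qquad\|\theta_j\|^2\le6B^2. \tag{11}$$

For $j=0$, (3) and (8) give $\varphi_0(0)\le\mathcal E_B+3GB^2+2\nu B^2\le4GB^2=2\lambda_0B^2$.

Let $j\ge1$ be admissible. Lemma 4.6 and (11) at stage $j-1$ give
$$\operatorname{tr}W_{\theta_{j-1}}\le2C_0G(48\lambda_jB^2+\varepsilon_{\rm disc})\le98C_0\rho^3\lambda_j ,$$
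so Lemma 4.8 applies. We have $\min\varphi_j\le\varphi_j(u)\le\lambda_jB^2$ and $\varphi_j(\theta_{j-1})\le\varphi_{j-1}(\theta_{j-1})\le4\lambda_jB^2$. Hence $\varphi_j(\theta_j)\le(\frac23+\frac43)\lambda_jB^2$, which closes the induction.

Now take the last admissible $j$. By (11), $\theta_j$ is feasible in the problem defining $\hat\theta$, so $\hat F(\hat\theta)-\hat F(u)\le2\lambda_jB^2$. Then (9) gives
$$\mathcal E(\hat\theta)\le16\lambda_jB^2+40\mathcal E_B+320\nu B^2.$$
It remains to note that $\lambda_jB^2\le\max\{\lambda_JB^2,2\varepsilon_0\}$. □

**Theorem 4.10 (Generation Error Bound).** *Suppose Assumptions 4.1–4.3 hold. Given $R\ge U^2$ rounds, take the largest $J$ with $U^2Q\le R$, and define*
$$\varepsilon_R=\mathcal E_B+GB^2\exp\Big(-\frac{cR}{U^2\rho\log(2\rho)}\Big)+\varepsilon_{\rm stat}+\varepsilon_{\rm disc}.$$
*Then*
$$I_\delta\le\mathbb E\,\frac1N\sum_{n=1}^N\mathrm{KL}(q_{n,\delta}\|p^{\hat\theta})\le I_\delta+C\varepsilon_R ,$$
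*and the lower bound holds for every shared generator. Moreover, each worker satisfies*
$$\mathbb E\,\mathrm{KL}(q_{n,\delta}\|p^{\hat\theta})\le\mathrm{KL}(q_{n,\delta}\|\bar q_\delta)+C\big(N\varepsilon_R+\sqrt{N\varepsilon_R}\big).$$

*Proof.* We have $J_1J_2\lesssim\rho\log(2\rho)$. Lemmas 4.4, 4.7 and 4.9 therefore give $\mathbb E\,\mathrm{KL}(\bar q_\delta\|p^{\hat\theta})\lesssim\varepsilon_R$. Apply Lemma 4.5 and Jensen's inequality. □

*Remark 4.11 (Hyperparameter Selection).* Let $\zeta=0$ and $\varepsilon\in(0,1)$. The grid of Benton et al. with $T=1+\frac12\log\frac{d+\bar M_2}\varepsilon$ and $K\asymp(d+\bar M_2)(T+\log\frac1\delta)^2/\varepsilon$ has $\varepsilon_{\rm disc}\lesssim\varepsilon$. Choose
$$R\asymp U^2\rho\log(2\rho)\log\Big(2+\frac{GB^2}\varepsilon\Big),\qquad NS\gtrsim\frac{\sigma_1^2B^2}{\varepsilon^2}+\frac{GB^2\log(2D(J+1))}\varepsilon .$$
Then the average generation error is $I_\delta+O(\mathcal E_B+\varepsilon)$. The algorithm does not need to know $\mathcal E_B$.

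*Remark 4.12 (Personalized Models).* Suppose $s^0$ and $\Phi$ also depend on $n$, as in conditional models (Wu and Huang, 2026), and satisfy Assumption 4.1 for each $n$. Define $\mathcal E$, $A$, $A_\theta$ and $W_\theta$ as averages of their single-worker versions, and let the server draw $S$ trajectories per worker. Since $\varepsilon_{\rm disc}$ is affine in the second moment, Lemmas 4.6–4.9 hold unchanged. The workers' own generators then have expected average error $O(\varepsilon_R)$, with no term $I_\delta$.

We now return to the setting of Qiao et al. Let $s^{\rm net}$ be a network with initial parameter $\vartheta$. Take $s_\theta$ to be its linearization at $\vartheta$, with $\theta$ the displacement. Assume that $s^{\rm net}$ has a $\beta$-Lipschitz derivative as a map from parameters into the $L^2$ space that defines $\mathcal E$. Adopt also their assumptions on the network:

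- The local losses are $L$-smooth.
- The gradient noise and the gradient heterogeneity have mean squares at most $\sigma_1^2$ and $\sigma_2^2$.
- Each mask moves the queried parameter by at most $w$, and every coordinate is held by at least $\Gamma^*\ge1$ workers.

A query now takes one round. Each worker averages $S$ fresh stochastic gradients of its pruned network, and the server averages each coordinate over the workers who hold it.

**Corollary 4.13 (Nonlinear Networks and Arbitrary Masks).** *In this setting, under Assumptions 4.1 and 4.3, Theorem 4.10 holds for the network at $\vartheta+\hat\theta$, with $U=1$ and*
$$\zeta\asymp\sqrt{\frac N{\Gamma^*}}\Big(Lw+\frac{\sigma_1}{\sqrt S}\Big)+\sigma_2\sqrt{\frac N{\Gamma^*}-1}+\beta B\big(\sqrt{\mathcal E(0)}+\sqrt GB+\beta B^2\big).$$

*Proof.* We regard each answer as an inexact gradient of the linearized population loss. Appendix A permits this choice $\tilde F=F$.

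By Jensen's inequality, the coordinatewise average of vectors $e_n$ has squared norm at most $\sum_n\|e_n\|^2/\Gamma^*$. This bounds the pruning and noise errors.

If real numbers $e_n$ sum to zero, their average over a set of size $a$ has square at most $(\frac1a-\frac1N)\sum_ne_n^2$. Applied to each coordinate, this bounds the heterogeneity error.

On $\|\theta\|\le B$, the network and its linearization differ by at most $\beta B^2/2$, and their derivatives differ by at most $\beta B$. Their loss gradients therefore differ by at most
$$2\beta B\big(\sqrt{\mathcal E(0)}+\sqrt GB\big)+(\sqrt G+\beta B)\beta B^2.$$

Finally, $\|\hat\theta\|\le3B$, so the network has score error at most $2\mathcal E(\hat\theta)+O(\beta^2B^4)$. Since $\beta^2B^4\lesssim\zeta B$, Lemmas 4.4 and 4.5 finish the proof. □

As $B\to0$, the averaged bound tends to $I_\delta+O(\mathcal E(0)+\varepsilon_{\rm disc})$. This is at most a constant times the worker average of Theorem 4.11 of Qiao et al. Indeed, $\mathcal E(0)$ is at most the average local score error at initialization, by Jensen's inequality. Likewise, $I_\delta$ is at most the average generation error at initialization.

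The last theorem shows that the geometric rate cannot come from a better analysis of the earlier algorithm, and that the cube root is necessary. Call a method *zero-respecting* if it starts at $0$ and each party makes a coordinate nonzero only after learning of a gradient that is nonzero there. This class contains the method of Qiao et al. with any masks and step sizes, as well as accelerated and drift-corrected local SGD.

**Theorem 4.14 (Lower Bounds).**

*(a) For all $R,S\ge1$ there is a two-worker instance with $G=B=1$, $\mathcal E_B=\sigma_1=0$ and arbitrarily small $\varepsilon_{\rm disc}$ that has the following property. Every zero-respecting method with $R$ rounds and $S$ stochastic gradients per worker per round returns, with probability at least $1/2$, a parameter $\theta$ with*
$$\tfrac12\textstyle\sum_n\mathrm{KL}(q_{n,\delta}\|p^\theta)\ge I_\delta+cR^{-3}.$$

*(b) Let $G,Q\ge1$, $B=N=1$ and $\zeta,\varepsilon\in(0,1)$, and put $\Lambda=\log\frac{2GQ}{\zeta\varepsilon}$. There are a grid, a model satisfying Assumption 4.1, and a finite family of data distributions with the following properties. Each member has $\mathcal E_B+\varepsilon_{\rm disc}\lesssim\varepsilon\Lambda$, and has an oracle for $\nabla F$ with errors of norm at most $\zeta$. Every randomized algorithm that makes $Q$ queries in the unit ball and returns a distribution $p$ satisfies, on some member,*
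$$\mathbb E\,\mathrm{KL}(\bar q_\delta\|p)\gtrsim\min\{1,\varepsilon G/Q^3\}.$$

The proof is in Appendix B. On the instances in (a) with large $S$, Theorem 4.10 with $U=1$ gives excess error $O(e^{-cR})$. By (b), a guarantee of $O(\mathcal E_B+\varepsilon_{\rm disc}+\varepsilon)$ for small $\varepsilon$ requires $Q^3\gtrsim G/\Lambda$. At $\zeta=\varepsilon/\sqrt Q$, our algorithm attains that guarantee with $Q\lesssim G^{1/3}\log(2G)\log(2G/\varepsilon)$.

## 5. Conclusion

A diffusion model can supply the curvature needed for its own distributed training. For affine models with bounded features, this gives a generation error bound that converges geometrically, pays exactly $I_\delta$ for heterogeneity, and loses no accuracy to scheduled pruning.

Three limitations remain. For nonlinear networks and arbitrary masks, we compete only with the linearized class and retain the term $\sqrt Q\,\zeta B$. The bound for an individual worker loses a factor $N$ in the excess terms. Our optimality result concerns inexact gradient queries, and we do not claim that the factor $U^2$ or the statistical term is optimal.

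## A. Proof of Lemma 4.7

Let $\tilde A=\frac12\nabla^2\tilde F$ and $e_i=y_i-\tilde Av_i$, with $e_i=0$ if the query is not made. Then $\mathbb E\|e_i\|^2\le\zeta^2/B^2$.

Complete the $v_i$ to an orthonormal basis. Extend $A'$ symmetrically so that it agrees with $\tilde A$ on $V^\perp\times V^\perp$. For $i\le\dim V$ and $l\ge i$, the $(l,i)$ entry of $A'-\tilde A$ is $v_l^\top e_i$. Hence
$$\|A'-\tilde A\|_F^2\le2\sum_i\|e_i\|^2,\qquad\mathbb E\|A'-\tilde A\|\le\sqrt{2Q}\,\zeta/B .$$

We use the following case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $D\times D$ matrices have norms at most $a$, and their sum has mean $I$. Then the sum has spectrum in $[\frac12,2]$, except with probability at most $2De^{-1/(8a)}$.

The matrix $\tilde A$ has mean $A$ and is an average of $NS$ independent matrices $0\preceq\Xi_i\preceq GI$. For $0<x\le G$, apply the bound to
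$$\frac1{NS}(A+xI)^{-1/2}(\Xi_i+xI)(A+xI)^{-1/2},$$
whose norms are at most $2G/(xNS)$. It gives $\frac12A-xI\preceq\tilde A\preceq2A+xI$, except with probability $2De^{-xNS/(16G)}$. For $x\ge G$ these inequalities always hold. The same argument applies to $\hat A_j$, conditionally on $\theta_{j-1}$.

Let $\nu_0$ be the least $x\ge0$ for which all $J+1$ pairs of inequalities hold. A union bound and integration give $\mathbb E\nu_0\lesssim G\log(2D(J+1))/(NS)$. Set
$$\nu=\nu_0+2\|A'-\tilde A\|+\frac{\|g(0)-\nabla\tilde F(0)\|+\|\nabla\tilde F(u)-\nabla F(u)\|}B .$$
Since $\nabla\hat F(u)=2A'u+g(0)$, both (3) and (4) hold. Independence gives $\mathbb E\|\nabla\tilde F(u)-\nabla F(u)\|\le\sigma_1/\sqrt{NS}$, which proves the bound on $\mathbb E\nu$.

The argument also applies with $\tilde F=F$. In that case $\tilde A=A$, and Assumption 4.2 is not needed. □

## B. Proof of Theorem 4.14

In both parts, take $\delta=1/4$, $\kappa\le1/4$ and a uniform grid with $K=O(T/\kappa)$. Let $\mathcal W=\{k<K:T-t_k\le1\}$. Then $\Gamma:=\sum_{k\in\mathcal W}\gamma_k$ lies in $[\frac12,1]$.

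### B.1. Zero-Respecting Methods

*The instance.* Let $D=R+1$ and $x=(z,y)\in\mathbb R\times\mathbb R^D$. The two workers have data $q_{\pm,0}=\mathcal N(\pm h,1)\otimes\mathcal N(0,I)$. We let $h\to\infty$, choosing $T$ and $\kappa$ so that $\varepsilon_{\rm disc}\le1/h$ with $K$ polynomial in $h$. Define
$$r(\theta)=(2D)^{-1/2}\big(\theta_1-D^{-1/2},\ \theta_2-\theta_1,\ \dots,\ \theta_D-\theta_{D-1}\big).$$
Let $r^+$ keep the odd entries of $r$ and $r^-$ the even entries, with zeros elsewhere. The model is
$$s_\theta(x,T-t_k)=\nabla\log\bar q_{T-t_k}(x)+\big(0,\ \mathbf 1_{k\in\mathcal W}\,r^{\operatorname{sign}z}(\theta)\big).$$
It satisfies Assumption 4.1 with $G=1$, and $\mathcal E$ vanishes at the unit vector $u=D^{-1/2}(1,\dots,1)$.

Take $f_\pm(\theta,\xi)=\sum_{k\in\mathcal W}\gamma_k\|r^{\operatorname{sign}z_k}(\theta)\|^2$, where $z_k$ has the $z$-marginal of $q_{\pm,T-t_k}$. Its mean is $F_\pm$ up to a constant, and Assumption 4.2 holds with $\sigma_1=0$.

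*Slow progress.* With probability $1-o(1)$, every sampled $z_k$ has the sign of its worker. On this event, worker $\pm$ sees only gradients of $\Gamma\|r^\pm\|^2$. Consecutive entries of $r$ belong to different workers, so each round activates at most one new coordinate, in order. The output therefore has $\theta_D=0$. The entries of $r(\theta)$ then sum to $-1/(\sqrt2D)$, so $\|r(\theta)\|^2\ge1/(2D^3)$.

*Generation error.* By Lemma 4.4 and Pinsker's inequality, the trajectory of (2) at $u$ is within $o(1)$ of the true trajectory in total variation. In particular, with probability $1-o(1)$, the sign of $z$ is constant over $\mathcal W\cup\{K\}$.

Run the sampler at $\theta$ with the same noise. The $z$-trajectory is unchanged. When the sign is constant, the final $y$ is shifted by $a\,r^{\operatorname{sign}z}(\theta)$, where
$$a=2\Big(1-\prod_{k\in\mathcal W}(2-e^{\gamma_k})\Big)\ge2(1-e^{-1/2}).$$
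Under $\bar q_\delta$, the vector $y$ is standard Gaussian and independent of $z$. Hence, uniformly in $\theta$,
$$\mathrm{TV}(\bar q_\delta,p^\theta)\ge c\min\{1,\|r(\theta)\|\}-o(1).$$
For large $h$, Pinsker's inequality and Lemma 4.5 give the claim. □

### B.2. Arbitrary Algorithms

*A hidden chain.* Put $\ell=Q+1$, $\alpha=\varepsilon G/(3\ell^2)$ and $D_0=\lceil144QG^2/\zeta^2\rceil$. The coordinates of $\theta$ are a root $o$ and $Q$ layers of $D_0$ nodes. A member of the family is indexed by a bit $\omega\in\{0,1\}$ and a path $v_0=o,v_1,\dots,v_Q$, with $v_i$ in layer $i$. Writing $e_v$ for coordinate vectors, define
$$a_i=e_{v_{i-1}}-e_{v_i}\ \ (1\le i\le Q),\qquad a_\ell=\omega e_{v_Q},\qquad\mu_\omega=\frac{\ell^{-1/2}}{1+\omega},\qquad c_\omega=\frac{\omega\mu_\omega}\ell,$$
$$\Psi(\theta)=\alpha(\theta_o-\mu_\omega)^2+\alpha\ell\sum_{i=1}^\ell(a_i^\top\theta-c_\omega)^2 .$$
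This function vanishes at the point with $\theta_{v_i}=\mu_\omega(1-\omega i/\ell)$ and all other entries zero. That point lies in the unit ball. When $\omega=1$ we have $\sum_ia_i=e_o$. So for both values of $\omega$,
$$\nabla\Psi(\theta)=2\alpha(\theta_o-\mu_0)e_o+2\alpha\ell\sum_{i=1}^\ell a_ia_i^\top\theta. \tag{12}$$

*The diffusion instance.* Let $\mathcal T$ be the set of all pairs $(a_i,c_\omega)$ that occur in the family, so $|\mathcal T|\le2\ell D_0^2$. Put $\Gamma'=\sum_k\gamma_ke^{-2(T-t_k)}\in[e^{-2}/2,\,1/2]$, and
$$\eta^2=\frac\alpha{\Gamma'},\qquad\chi^2=\frac G{3\Gamma},\qquad h^2=72\log\frac{20G|\mathcal T|}{\zeta\varepsilon}\lesssim\Lambda .$$

The data $x=(y,y',z)\in\mathbb R\times\mathbb R\times\mathbb R^{\mathcal T}$ have three independent parts:

- $y\sim\mathcal N(\eta\mu_\omega,1)$.
- $y'\sim\mathcal N(0,1)$.
- $z$ is a standard Gaussian plus an independent shift. For each $i\le\ell$, the shift is $h\,e_{(a_i,c_\omega)}$ with probability $\varepsilon/\ell$. Otherwise it is zero.

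The second moments are bounded independently of the grid, so we can choose the grid with $\varepsilon_{\rm disc}\le\varepsilon$.

If exactly one coordinate of $z$ exceeds $h/6$, let $(a(z),c(z))$ be its index. Otherwise let it be $(0,0)$. The model, common to the whole family, is
$$s_\theta(x,t)=-x+\big(\eta e^{-t}\theta_o,\ \ \chi\mathbf 1_{t\le1}(a(z)^\top\theta-c(z)),\ \ 0\big).$$
Its feature bound is at most $\alpha+2G/3\le G$. By Tweedie's formula,
$$\mathcal E(\theta)=\alpha(\theta_o-\mu_\omega)^2+\chi^2\sum_{k\in\mathcal W}\gamma_k\,\mathbb E_{\bar q_{T-t_k}}\big(a(z)^\top\theta-c(z)\big)^2+\mathcal E_z .$$
The constant $\mathcal E_z$ is the error in the $z$ coordinates. Jensen's inequality gives $\mathcal E_z\le\varepsilon h^2\Gamma'$.

For $t\le1$, a nonzero shift has size greater than $h/3$. So $(a(z),c(z))$ identifies the shift, or its absence, except with probability at most $\pi=2|\mathcal T|e^{-h^2/72}=\zeta\varepsilon/(10G)$. With perfect identification, $\mathcal E-\mathcal E_z$ would equal $\Psi$.

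On the unit ball, each function $(a^\top\theta-c)^2$ is at most $6$ and has gradient norm at most $7$. Therefore, on that ball,
$$|\mathcal E-\mathcal E_z-\Psi|\le2G\pi\le\varepsilon,\qquad\|\nabla F-\nabla\Psi\|\le5G\pi\le\zeta/2 .$$
In particular, $\mathcal E_B\lesssim\varepsilon\Lambda$.

*The oracle.* The *truncated answer* to query number $i$ is (12) with only the terms $a_1,\dots,a_i$ kept. The oracle returns it if it lies within $\zeta$ of $\nabla F$, and returns $\nabla F$ otherwise.

Draw the path uniformly, and first run the algorithm on truncated answers alone. This run does not depend on $\omega$, and its query $\theta^{(i)}$ is independent of $v_i,\dots,v_Q$. The restriction of $\theta^{(i)}$ to these nodes thus has expected squared norm at most $1/D_0$. By Markov's inequality and a union bound, all $Q$ restrictions have norm at most $\zeta/(6G)$ with probability at least $3/4$.

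The matrix $\sum_{l>i}a_la_l^\top$ has norm at most $4$ and involves only these nodes. On the event above, the omitted part of (12) therefore has norm at most $8\alpha\ell\,\zeta/(6G)\le\zeta/2$. The actual run then coincides with the truncated run, and it returns the same $p$ for both values of $\omega$.

Let $q^0$ and $q^1$ be the two target laws at time $\delta$. Their $y$-marginals are unit-variance Gaussians. The squared difference of the means is $\eta^2e^{-1/2}/(4\ell)\gtrsim\varepsilon G/Q^3$. Hence
$$\mathrm{KL}(q^0\|p)+\mathrm{KL}(q^1\|p)\ge\tfrac12d_{\rm H}^2(q^0,q^1)\gtrsim\min\{1,\varepsilon G/Q^3\}.$$
Averaging over the path, the bit and the algorithm's randomness completes the proof. □
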